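# A Short Convergence Proof for an Interior-Point Method for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of global convergence for the primal-dual method of Helmberg, Rendl, Vanderbei and Wolkowicz with Goldstein-Armijo steps, assuming a strictly feasible starting point and independent equality constraints. One estimate for a single step shows that the iterates converge for a fixed barrier parameter. It also shows that, as the parameter tends to zero, the points at which it is changed stay bounded and accumulate only at optimal solutions. The original theorem states that these points converge. A $2\times2$ example shows that this literal statement is false, and we prove that it becomes true if the centering tolerance also tends to zero.

Key words: semidefinite programming, interior-point methods, merit function, global convergence.

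AMS Subject Classification: Primary 90C22, Secondary 90C51, 65K05

## 1 Introduction

The search direction of Helmberg, Rendl, Vanderbei and Wolkowicz [3] has become a standard tool in semidefinite programming. Their report combines it with a line search on a logarithmic merit function and analyzes the resulting method. The present paper simplifies that analysis.

Write $\mathcal M_n$ for the symmetric matrices of order $n$. The data are linear operators $A:\mathcal M_n\to\Re^k$ and $B:\mathcal M_n\to\Re^m$, together with $C\in\mathcal M_n$, $a\in\Re^k$ and $b\in\Re^m$. The problem is

$$
\text{(SDP)}\qquad \text{maximize } \operatorname{tr}CX\quad\text{subject to}\quad A(X)=a,\quad B(X)\le b,\quad X\succeq0 .
$$

As in [3], we assume throughout that $A$ has rank $k$ and that the method starts at a strictly feasible primal-dual point. We do not need the further assumption of [3] that the primal feasible set is compact.

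Our contribution is a proof of the two convergence theorems of [3] from one inequality. Let $\mu$ be the barrier parameter and let $-D$ be the slope of the merit function along the search direction. We show that every Goldstein-Armijo step lowers the merit function by at least

$$
\kappa\,\frac{\mu D}{D+2\mu},
$$

where $\kappa>0$ depends only on the line search constants. Each theorem then takes a few lines. The argument needs no uniform eigenvalue bounds for the iterates, no continuity of the search direction, and no general theorem on line searches. It quotes no result from the literature, and it also bounds the number of steps.

One point in the main theorem, [3, Theorem 3], needs correction. Its statement says that the points at which $\mu$ is switched *converge* to a Kuhn-Tucker point, whereas its proof produces an accumulation point. We prove that the sequence is bounded and that every accumulation point is a Kuhn-Tucker point. Section 5 shows that the sequence itself can oscillate under all the hypotheses of [3], so the literal statement cannot be proved. We recover it there for a switching tolerance that tends to zero, using the known convergence of the central path [2].

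We turn to earlier work. The proof in [3] is modeled on Anstreicher and Vial [1]. It first confines the iterates to a compact set of interior points and then appeals to the convergence theory of descent methods. Yamashita, Yabe and Harada [11] and Okuno and Fukushima [9] treat nonlinear problems by arguments of the same kind, assuming bounded primal iterates. The expression of the slope as a squared norm, used below, appears in [9, Lemma 2]. Kojima, Shindoh and Hara [7], Monteiro [8] and Zhang [12] prove polynomial bounds for this direction under other step rules, based on a potential function or on a neighborhood of the central path.

Our ingredients come from this literature. Estimating the scaled direction by orthogonality and the smallest eigenvalue of the primal-dual product is the technique of [7], and of Kojima, Mizuno and Yoshise [6] in the vector case. The closest model for the whole argument is the analysis of the primal-dual barrier function in Linear Programming by Jansen, Roos, Terlaky and Vial [4]; see also [10]. There one proximity measure controls both the slope and the step length. Jiang [5] gives a long-step semidefinite analysis for the Nesterov-Todd direction. What we add is a short form of this reasoning that covers the direction of [3] and every step that its line search admits, together with the example.

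### 1.1 Preliminaries

For square matrices, symmetric or not, put $\langle U,V\rangle=\operatorname{tr}(UV^T)$. We write $\|\cdot\|$ for the associated Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Both $\|UV\|$ and $\|VU\|$ are at most $\|U\|_2\|V\|$. Passing to the symmetric part of a matrix does not increase its Frobenius norm, and it preserves inner products with symmetric matrices.

The operators $A$ and $B$ are extended to all square matrices by letting them vanish on skew-symmetric ones. Their adjoints are $A^T$ and $B^T$, and $A^T$ is injective by the rank assumption. The diagonal matrix with diagonal $v$ is $\operatorname{Diag}(v)$, and $U\oplus V$ is the block diagonal matrix with blocks $U$ and $V$.

## 2 Duality

The dual of (SDP) is

$$
\text{(DSDP)}\qquad \text{minimize } a^Ty+b^Tt\quad\text{subject to}\quad Z=A^T(y)+B^T(t)-C\succeq0,\quad t\ge0 .
$$

To treat all inequalities at once, we associate with $s=(X,y,t,Z)$ two matrices of order $N=n+m$:

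$$
P=X\oplus\operatorname{Diag}(b-B(X)),\qquad Q=Z\oplus\operatorname{Diag}(t).
$$

The point $s$ is *feasible* if it satisfies the equations of both problems and $P,Q\succeq0$. It is *strictly feasible* if moreover $P,Q\succ0$. At a feasible point the duality gap is

$$
a^Ty+b^Tt-\operatorname{tr}CX=\langle P,Q\rangle\ge0 .
$$

A feasible point with $QP=0$ is a *Kuhn-Tucker point*. Its gap is zero, so it solves both problems. A feasible point with $QP=\mu I$ and $\mu>0$ is a *central point* for $\mu$, and it is necessarily strictly feasible.

Suppose that

$$
A(\Delta X)=0,\qquad \Delta Z=A^T(\Delta y)+B^T(\Delta t), \tag{2.1}
$$

where $\Delta X$ need not be symmetric. The corresponding changes of $P$ and $Q$ are $\Delta P=\Delta X\oplus\operatorname{Diag}(-B(\Delta X))$ and $\Delta Q=\Delta Z\oplus\operatorname{Diag}(\Delta t)$. They are orthogonal:

$$
\langle\Delta P,\Delta Q\rangle=\langle\Delta X,\Delta Z\rangle-B(\Delta X)^T\Delta t=A(\Delta X)^T\Delta y=0. \tag{2.2}
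$$

This applies in particular to the difference of two feasible points, and it has two standard consequences.

**(i)** *Feasible points with bounded gap form a bounded set.* Comparing $s$ with the strictly feasible starting point $s^0$ gives

$$
\langle P,Q^0\rangle+\langle P^0,Q\rangle=\langle P,Q\rangle+\langle P^0,Q^0\rangle .
$$

Since $P^0,Q^0\succ0$ and $P,Q\succeq0$, this bounds $P$ and $Q$. Then $y$ is bounded because $A^T$ is injective.

**(ii)** *Each $\mu>0$ has at most one central point.* If $s$ and $\bar s$ are central for $\mu$, then

$$
0=\langle P-\bar P,\,Q-\bar Q\rangle=\mu\langle P-\bar P,\,P^{-1}-\bar P^{-1}\rangle=-\mu\,\|P^{-1/2}(P-\bar P)\bar P^{-1/2}\|^2 .
$$

Hence $P=\bar P$ and $Q=\bar Q$, and therefore $y=\bar y$.

## 3 The Interior-Point Method

Let $s$ be strictly feasible and let $\mu>0$. The method computes $(\Delta X',\Delta y,\Delta t,\Delta Z)$ from (2.1), with $\Delta X'$ in place of $\Delta X$, and from

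$$
Q\,\Delta P'+\Delta Q\,P=\mu I-QP. \tag{3.1}
$$

Here $\Delta P'$ is the change of $P$ that corresponds to $\Delta X'$. These are equations (4.17)–(4.20) of [3] at a feasible point. The direction $\Delta s$ is obtained by replacing $\Delta X'$ with its symmetric part $\Delta X$. It still satisfies (2.1), and $\Delta P$ is the symmetric part of $\Delta P'$.

We scale (3.1) by setting

$$
W=Q^{1/2}P^{1/2},\qquad U'=P^{-1/2}\Delta P'P^{-1/2},\qquad V=Q^{-1/2}\Delta Q\,Q^{-1/2}.
$$

Multiplication by $Q^{-1/2}$ on the left and by $P^{-1/2}$ on the right turns (3.1) into

$$
WU'+VW=R,\qquad R:=\mu W^{-T}-W. \tag{3.2}
$$

By (2.2), $\langle WU',VW\rangle=\langle\Delta P',\Delta Q\rangle=0$. Therefore

$$
\|WU'\|^2+\|VW\|^2=\|R\|^2. \tag{3.3}
$$

The same computation with right-hand side zero shows that the homogeneous system forces $\Delta P'=\Delta Q=0$, and then $\Delta y=0$. The system is square, so the direction exists and is unique.

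Let $\lambda_1,\dots,\lambda_N>0$ be the eigenvalues of $PQ$. They are the squared singular values of $W$, so

$$
D_\mu(s):=\|R\|^2=\sum_{i=1}^N\frac{(\lambda_i-\mu)^2}{\lambda_i}=\sum_{i=1}^N\Big(\lambda_i-2\mu+\frac{\mu^2}{\lambda_i}\Big). \tag{3.4}
$$

At strictly feasible points the merit function of [3] is

$$
f_\mu(s)=\langle P,Q\rangle-\mu\log\det(PQ)=\sum_{i=1}^N(\lambda_i-\mu\log\lambda_i)\ \ge\ c_\mu:=N\mu(1-\log\mu).
$$

Fix $0<\delta_1<\delta_2<1$, and let $f_\mu'(s;\Delta s)$ denote the directional derivative. A *step* moves from $s$ to a strictly feasible point $s+\alpha\Delta s$, where $\alpha>0$ is any number satisfying the Goldstein-Armijo conditions

$$
\delta_1\alpha\,|f_\mu'(s;\Delta s)|\ \le\ f_\mu(s)-f_\mu(s+\alpha\Delta s)\ \le\ \delta_2\alpha\,|f_\mu'(s;\Delta s)| . \tag{3.5}
$$

Finally, fix $\beta>0$ and positive numbers $\mu_j\to0$. For $j=1,2,\dots$, *phase* $j$ starts at $s^{j-1}$ and takes steps with $\mu=\mu_j$ until

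$$
|f_\mu'(s;\Delta s)|<\beta\mu . \tag{3.6}
$$

The point reached is the *switching point* $s^j$. This is the algorithm analyzed in [3, Section 5], where $\beta<\frac12$ is required in addition.

## 4 Descent and Convergence

The following lemma contains the only estimate that we need. Put $\kappa=\delta_1(1-\delta_2)/2$.

**Lemma 1** *Let $s$ be strictly feasible, let $\mu>0$, and put $D=D_\mu(s)$. Then $f_\mu'(s;\Delta s)=-D$. A step exists, and every step satisfies*

$$
f_\mu(s)-f_\mu(s+\alpha\Delta s)\ \ge\ \kappa\,\frac{\mu D}{D+2\mu}. \tag{4.1}
$$

**Proof.** If $D=0$, then $\Delta s=0$ and there is nothing to prove. So let $D>0$.

Let $U=P^{-1/2}\Delta P\,P^{-1/2}$, the symmetric part of $U'$, and let $u_1,\dots,u_{2N}$ be the eigenvalues of $U\oplus V$. The point $s+\alpha\Delta s$ is strictly feasible exactly when all $1+\alpha u_i$ are positive. The inner product of (3.2) with $R=\mu W^{-T}-W$ is

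$$
D=\mu\sum_i u_i-\langle Q,\Delta P\rangle-\langle P,\Delta Q\rangle .
$$

Together with $\langle\Delta P,\Delta Q\rangle=0$, this gives

$$
f_\mu(s)-f_\mu(s+\alpha\Delta s)=\alpha D-\mu\sum_i\big(\alpha u_i-\log(1+\alpha u_i)\big). \tag{4.2}
$$

In particular, the slope is $-D$.

Let $q(\alpha)$ be the quantity (4.2) divided by $\alpha D$. It is continuous on the interval of those $\alpha>0$ that preserve strict feasibility, and it tends to $1$ as $\alpha\to0$. If the interval is bounded, then $q\to-\infty$ at its right end. If not, then $\limsup_{\alpha\to\infty}q\le0$, because $f_\mu\ge c_\mu$. Thus $q$ takes a value in $[\delta_1,\delta_2]$, and a step exists.

Now put $K=2+D/\mu$. Each term of (3.4) is at most $D$, so $\mu/\lambda_i\le K$ for all $i$. In other words, $\mu\|W^{-1}\|_2^2\le K$. By (3.3),

$$
\mu\sum_i u_i^2\ \le\ \mu\big(\|U'\|^2+\|V\|^2\big)\ \le\ K\big(\|WU'\|^2+\|VW\|^2\big)=KD .
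$$

Since $D/\mu\le K$, we also get $|u_i|\le K$.

Suppose that $\alpha<(1-\delta_2)/(2K)$. Then $|\alpha u_i|\le\frac12$. Since $x-\log(1+x)\le x^2$ for $|x|\le\frac12$, the decrease (4.2) is at least $\alpha D(1-\alpha K)>\delta_2\alpha D$. This violates the right inequality in (3.5). Hence every step has $\alpha\ge(1-\delta_2)/(2K)$, and the left inequality in (3.5) gives (4.1). □

To pass to limits, we read off from (3.4) and (3.2) that

$$
\langle P,Q\rangle\le 2N\mu+D_\mu(s),\qquad \mu I-QP=Q^{1/2}RP^{1/2}. \tag{4.3}
$$

Consider a sequence of strictly feasible points and parameters along which $\mu\to\bar\mu\ge0$ and $D_\mu(s)=\|R\|^2\to0$. By the first relation and (i), the points are bounded. By the second, $\mu I-QP\to0$. Thus

$$
\textit{the sequence is bounded, and each accumulation point is feasible with } QP=\bar\mu I. \tag{4.4}
$$

**Theorem 2** *Let $A$ have rank $k$ and let $s^0$ be strictly feasible. For fixed $\mu>0$, every infinite sequence of steps from $s^0$ converges to the unique central point $s_\mu$, which is strictly feasible.*

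**Proof.** Since $f_\mu$ is bounded below, the decreases in (4.1) tend to zero. Hence $D_\mu\to0$ along the iterates. By (4.4) they are bounded and accumulate only at central points for $\mu$. By (ii) there is just one such point. □

We come to the main theorem.

**Theorem 3** *Let $A$ have rank $k$, let $s^0$ be strictly feasible, let $\beta>0$, and let $\mu_j>0$ tend to zero. Then every phase ends after finitely many steps, and the gap at $s^j$ is less than $(2N+\beta)\mu_j$. The sequence $\{s^j\}$ is bounded, and all its accumulation points are Kuhn-Tucker points. In particular, its distance from the set of Kuhn-Tucker points tends to zero, and it converges if that set is a single point.*

**Proof.** As long as (3.6) fails, we have $D_{\mu_j}\ge\beta\mu_j$. By (4.1), each step then lowers $f_{\mu_j}$ by at least $\kappa\mu_j\beta/(\beta+2)$. Since $f_{\mu_j}\ge c_{\mu_j}$, the phase ends. At its end $D_{\mu_j}(s^j)<\beta\mu_j$, and this bound tends to zero. Now apply (4.3), and (4.4) with $\bar\mu=0$. □

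This completes the convergence proof. It also counts the steps.

**Corollary 4** *In the setting of Theorem 3, let $\mu_{j+1}=\theta\mu_j$ with $0<\theta<1$. Then each phase after the first takes at most*

$$
\frac{\beta+2}{\kappa\beta\theta}\Big(\theta\sqrt\beta+(1-\theta)\sqrt{2N+\beta}\Big)^2
$$

*steps.*

**Proof.** The inequality $\log x\ge1-1/x$, applied to each $x=\lambda_i/\mu$, gives

$$
f_\mu(s)-c_\mu\le D_\mu(s). \tag{4.5}
$$

Hence a phase with parameter $\mu$ that starts at $s$ takes at most $(\beta+2)D_\mu(s)/(\kappa\beta\mu)$ steps. At $s^j$, with $R$ formed for $\mu_j$, we have

$$
\mu_{j+1}W^{-T}-W=\theta R-(1-\theta)W .
$$

Moreover $\|R\|^2<\beta\mu_j$ and $\|W\|^2=\langle P,Q\rangle<(2N+\beta)\mu_j$. The triangle inequality now bounds $D_{\mu_{j+1}}(s^j)$ and gives the claim. □

For fixed $\beta,\delta_1,\delta_2$, a phase after the first therefore takes $O(N)$ steps when $\theta$ is constant, and $O(1)$ steps when $\theta=1-1/(2\sqrt N)$.

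## 5 Convergence of the Whole Sequence

### 5.1 An Oscillating Example

We show that the switching points need not converge under the hypotheses of [3]. Take

$$
n=2,\quad k=1,\quad m=0,\qquad A(X)=\operatorname{tr}X,\quad a=2,\quad C=0 .
$$

The primal feasible set is compact. Choose $\delta_1=\frac14$, $\delta_2=\frac34$, $\beta=\frac14$ and $\mu_{j+1}=\frac49\mu_j$.

For the current value of $\mu$, consider the strictly feasible points

$$
X=\operatorname{Diag}(1+\eta,\,1-\eta),\qquad y=r\mu,\qquad Z=r\mu I\qquad(|\eta|<1,\ r>0).
$$

The direction is $\Delta y=(1-r)\mu$, $\Delta Z=\Delta y\,I$, $\Delta X=(I-X)/r$, as substitution in (2.1) and (3.1) confirms. A move of length $\alpha$ therefore acts by

$$
(r,\eta)\mapsto\big(r+\alpha(1-r),\ (1-\alpha/r)\,\eta\big).
$$

Moreover,

$$
\frac{f_\mu}{\mu}=2r-2\log r-\log(1-\eta^2)-2\log\mu,\qquad 
\frac{D_\mu}{\mu}=2r-4+\frac{2}{r(1-\eta^2)} .
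$$

Two moves of length $\alpha=\frac43$ give

$$
\Big(\frac83,\ \eta\Big)\ \mapsto\ \Big(\frac49,\ \frac\eta2\Big)\ \mapsto\ \Big(\frac{32}{27},\ -\eta\Big).
$$

Table 1 lists the quantities in (3.5) and (3.6) at $\eta=0$.

| $r$ | $D_\mu/\mu$ | decrease of $f_\mu$ divided by $\alpha D_\mu$ |
|---|---|---|
| $8/3$ | $25/12$ | $(40-18\log6)/25=0.309\ldots$ |
| $4/9$ | $25/18$ | $(54\log\frac83-40)/50=0.259\ldots$ |
| $32/27$ | $25/432$ | no step taken |

Table 1: One phase of the example at $\eta=0$.

Both ratios lie strictly between $\delta_1$ and $\delta_2$. The value $D_\mu/\mu$ is greater than $\beta$ at the first two points and less than $\beta$ at the third. All these quantities are continuous even functions of $\eta$ and do not depend on $\mu$. Hence, for a sufficiently small fixed $\eta\ne0$, the two moves form a complete phase, whatever $\mu$ is and whichever sign $\eta$ has.

Multiplying $\mu$ by $\frac49$ changes $r=\frac{32}{27}$ back to $r=\frac83$. The phase therefore repeats with $\eta$ replaced by $-\eta$. Starting from $(\frac83,\eta)$, we obtain

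$$
X^j=\operatorname{Diag}\big(1+(-1)^j\eta,\ 1-(-1)^j\eta\big).
$$

This sequence does not converge. Both of its accumulation points are optimal, in agreement with Theorem 3.

### 5.2 A Vanishing Tolerance

The oscillation disappears if the tolerance in (3.6) is tightened from phase to phase. Here, and only here, we use an outside result, proved by Halická, de Klerk and Roos [2]:

*For a primal-dual pair of semidefinite programs in equality form, with linearly independent constraints and strictly feasible points on both sides, the central path converges to an optimal pair as $\mu\to0$.*

To apply it, regard $P$ as a variable in $\mathcal M_N$ with diagonal blocks $P_{11}$ and $P_{22}$. Maximize $\operatorname{tr}CP_{11}$ subject to $A(P_{11})=a$ and $B(P_{11})+\operatorname{diag}(P_{22})=b$, where $\operatorname{diag}$ extracts the diagonal. These constraints are independent, the dual slack is $Q$, and the points $s_\mu$ of Theorem 2 form the central path. So $s_\mu$ tends to a Kuhn-Tucker point $s^*$.

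**Proposition 5** *In the setting of Theorem 3, let phase $j$ use a tolerance $\beta_j>0$ in (3.6), where $\beta_j\to0$. Then $s^j\to s^*$.*

**Proof.** Each phase ends, as before. Write $\mu=\mu_j$. Let $P,Q$ belong to $s^j$ and let $\bar P,\bar Q$ belong to $s_\mu$. Denote by $\tau_1,\dots,\tau_{2N}$ the eigenvalues of

$$
\bar P^{-1/2}P\bar P^{-1/2}\oplus\bar Q^{-1/2}Q\bar Q^{-1/2}.
$$

From (2.2) and $\bar Q\bar P=\mu I$ we obtain

$$
\langle P,Q\rangle=\mu\sum_i\tau_i-N\mu,\qquad \log\det(PQ)=\sum_i\log\tau_i+N\log\mu .
$$

By (4.5), it follows that

$$
\sum_i(\tau_i-1-\log\tau_i)=\frac{f_\mu(s^j)-c_\mu}{\mu}<\beta_j .
$$

Thus every $\tau_i$ tends to $1$ as $j\to\infty$. Since $\bar P$ and $\bar Q$ stay bounded, $P-\bar P\to0$ and $Q-\bar Q\to0$. The injectivity of $A^T$ then gives $s^j-s_{\mu_j}\to0$, and so $s^j\to s^*$. □
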